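# On the Optimal Generalization Rate of Early-Stopped Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is produced by running a gradient method for a finite time, so its accuracy depends on the training dynamics as well as on the network. For ReLU random feature score networks trained by gradient flow on $n$ samples in $\mathbb R^d$, Li, Li, Zhang and Bian gave an early-stopping bound of order $n^{-2/5}$ in Kullback–Leibler (KL) divergence, up to approximation and prior errors. We improve this rate to $n^{-(d+5)/(2d+5)}$, with fewer than $n$ features, and show that *no estimator* does better. The new rate is faster than $n^{-1/2}$, and faster than the regression rate $n^{-(d+3)/(2d+3)}$ known for exact risk minimizers over shallow networks. We then remove the approximation and prior errors for $\beta$-smooth local perturbations of a Gaussian. For $5/2<\beta<(d+5)/2$, one time-conditioned network trained by gradient flow or gradient descent attains the minimax KL rate $n^{-2\beta/(2\beta+d)}$, with *no logarithmic factor* and no truncation of small diffusion times.

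## 1 Introduction

Score-based diffusion models [26] learn the scores of noisy versions of the data and use them to reverse the noising process. Their empirical loss is minimized by a model that reproduces the training set. A generalization theory must therefore identify the source of regularization and say how effective it is.

Li, Li, Zhang and Bian [15] studied regularization by the training time $\tau$. For a random feature network of width $m$, the main part of their KL bound is
$$
\frac{\tau^4}{mn}+\frac{\tau^3}{m^2}+\frac1\tau+\frac1m, \tag{1}
$$
which gives $n^{-2/5}$ when $m\asymp n$. Two questions remain:

- What is the best possible rate for this model?
- Can early stopping alone match the minimax rates known for explicit score estimators and exact risk minimizers?

Our results are as follows:

- We replace (1) by $\tau^{d/(d+5)}/n+1/\tau+1/m$, plus a Monte Carlo term that disappears as each sample is noised more often. This holds for every bounded feature distribution and time embedding, and gives the rate $n^{-(d+5)/(2d+5)}$ (Theorem 1).
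- For explicit smoothness classes we prove the rate $n^{-2\beta/(2\beta+d)}$ with no remainder terms (Theorem 2). Both rates are optimal (Theorem 3).
- For the two-mode Gaussian mixtures of [15], we obtain $n^{-6/7}$ up to logarithms and a polynomial in the distance between the modes (Corollary 1).

Section 2 reviews related work. Section 3 gives the setting and the results, and Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2 Related Work

- First, on algorithm-dependent bounds, the closest work is [15]. Dupuis et al. [9] obtain KL bounds with a statistical term of order $n^{-1/2}$ for several stochastic optimizers. Han, Razaviyayn and Xu [11] analyze early-stopped gradient descent for two-layer networks. Their minimax statement concerns score regression on $[T_0,T]$ with $T_0>0$, using one noisy copy of each sample. Latourelle-Vigeant et al. [14] study kernel gradient flow in high dimension with a separate model at each noise level.

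- Second, on shallow networks, Cole and Lu [7] prove dimension-free rates for targets described through their density relative to a Gaussian. Liu, Yang and Zhu [16] treat norm-constrained risk minimizers, one per diffusion time, for scores locally in $H^{(d+3)/2}$. They obtain squared score error and squared total variation error $\widetilde O(n^{-(d+3)/(2d+3)})$. This is the best earlier rate we know for shallow ReLU score networks at this smoothness.

- Third, on minimax theory, Oko, Akiyama and Suzuki [19] and Gao and Jiao [10] give nearly optimal total variation rates for exact risk minimizers over deep networks. Dou et al. [8] remove the logarithms using explicit score estimators. Miyatake [18] attains the minimax KL rate on the torus by score matching over trigonometric polynomials. In these works the estimator or its hypothesis class supplies the regularization. To our knowledge, Theorem 2 is the first minimax KL rate for a diffusion model regularized only by its training time.

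- Finally, on techniques, the analysis of gradient methods by spectral filters and effective dimensions comes from kernel regression [4, 29] and its random feature version [22]. Lemma 2 is a form of the classical monotonicity of Fisher information. It is related to the likelihood identity used by Chewi et al. [6] and to the martingale decomposition of Kumar, Nagaraj and Sarkar [13]. The description of ReLU features by spherical harmonics is due to Bach [1]. Antithetic noise [17] and the angular time variable [23] are existing devices.

## 3 Formulation and Results

### 3.1 Problem Formulation

We write $|\cdot|$ for Euclidean and Frobenius norms and $\gamma$ for the standard Gaussian density.

**Forward perturbation.** The data $x_1,\dots,x_n$ are i.i.d. from $p_0$. For $T\ge1$ and a continuous function $f\le0$, let
$$
dX_t=f(t)X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0 .
$$
After a change of time, this covers the variance-preserving and variance-exploding processes. The Ornstein–Uhlenbeck (OU) process has $f=-1$. For each $t$ we may write $X_t=r_tX_0+\sigma_tZ$, with $Z\sim\gamma$ independent of $X_0$, where
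$$
r_t=e^{\int_0^tf}\le1,\qquad v_t^2=2\int_0^tr_{t'}^{-2}dt'\ge2t,\qquad \sigma_t=r_tv_t\le\sqrt{2t}.
$$
Let $p_t$ be the density of $X_t$, and let $s(y,t)=\nabla\log p_t(y)$. For a function or vector field $u$, put
$$
\|u\|^2=\int_0^T\mathbb E|u(X_t,t)|^2\,dt .
$$

**Score networks.** Draw $\omega_1,\dots,\omega_m$ i.i.d. from a law $\rho_0$, independently of the data. For $\omega=(w,w')$ and a measurable time embedding $e$, define
$$
\varphi_\omega(y,t)=(w\cdot y+w'\cdot e(t))_+,\qquad \varphi=m^{-1/2}(\varphi_{\omega_j})_{j\le m},\qquad s_\theta=\theta^\top\varphi .
$$
Only $\theta\in\mathbb R^{m\times d}$ is trained. This is the network and parameter scaling of [15]. We assume $|w|\le1$ and $|w'\cdot e(t)|\le2$ on the support of $\rho_0$, and let $\kappa$ be the supremum of $\|\varphi_\omega\|$ over that support.

The associated reproducing kernel Hilbert space $\mathcal H$ consists of the fields $\bar s=\mathbb E_\omega[a(\omega)\varphi_\omega]$. The norm $\|\bar s\|_{\mathcal H}$ is the least $L^2(\rho_0)$ norm of such a coefficient $a$.

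**Loss objectives.** For each sample $x_i$, independently draw $k$ pairs $(t,z)$ from $\mathcal U(0,T)\otimes\gamma$. Let $\nu_i$ be the uniform measure on the $2k$ points $(t,\pm z)$. We also allow $k=\infty$, meaning $\nu_i=\mathcal U(0,T)\otimes\gamma$. Write
$$
\langle G\rangle_i=T\int G(r_tx_i+\sigma_tz,t,z)\,d\nu_i(t,z).
$$
With the term independent of $\theta$ removed, the likelihood-weighted denoising score matching loss [25, 28] is
$$
\hat{\mathcal L}_n(\theta)=\frac1n\sum_{i=1}^n\Big\langle\tfrac12|s_\theta|^2+s_\theta\cdot z/\sigma_t\Big\rangle_i .
$$

**Training.** The parameter follows the gradient flow $\frac{d}{d\tau}\theta(\tau)=-\nabla\hat{\mathcal L}_n(\theta(\tau))$ from $\theta(0)=\theta^0$.

**Reverse sampling.** Given a prior $\pi$, the learned distribution $\hat p_\tau$ is the law of $\bar X_T$, where
$$
d\bar X_t=\big[-f(T-t)\bar X_t+2s_{\theta(\tau)}(\bar X_t,T-t)\big]dt+\sqrt2\,d\bar W_t,\qquad \bar X_0\sim\pi .
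$$
We study the generalization gap $D_{\rm KL}(p_0\|\hat p_\tau)$.

### 3.2 Main Results

#### 3.2.1 Data-Independent Generalization Gap

Let $\sigma_*=\max\{1,\sup_{t\le T}\sigma_t\}$. Assume that $p_0$ is sub-Gaussian, and fix $B$ with
$$
\mathbb E\exp\big((1+|X_0|^2+\sigma_*^2|Z|^2)/B\big)\le2. \tag{2}
$$
For the fast rate we also use the condition that, for some $K\ge1$,
$$
p_0(x)\le Ke^{-|x|^2/K}. \tag{3}
$$
Both conditions hold for the compactly supported densities and the Gaussian mixtures of [15].

**Theorem 1.** *Let $\bar s\in\mathcal H$ and $R\ge\max\{1,\|\bar s\|_{\mathcal H},|\theta^0|\}$. Let $\Lambda\in[1,R]$ satisfy*
$$
|\bar s(y,t)|\le\Lambda(2+|y|),\qquad |\bar s(y,t)-\bar s(y',t)|\le\Lambda|y-y'| \tag{4}
$$
*for all $y,y',t$; the choice $\Lambda=R$ always does. There are universal constants $c,C>0$ with the following property. If $\delta\in(0,1/2]$, $\ell=\log(8n/\delta)$ and*
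$$
1\le\tau\le\frac{cn}{TB\ell^2}, \tag{5}
$$
*then, with probability at least $1-\delta$,*
$$
\begin{aligned}
D_{\rm KL}(p_0\|\hat p_\tau)\le{}& C\left[\frac{R^2}{\tau}+\log\frac1\delta\left(\frac{\mathcal D(\tau)}n+\frac{\kappa^2R^2}m+\frac{\Lambda^2T^2B^2\tau}{nk}\right)\right]\\
&+C\|\bar s-s\|^2+D_{\rm KL}(p_T\|\pi).
\end{aligned}
$$
*One may always take $\mathcal D(\tau)=d\kappa^2\tau$. Under (3) one may also take*
$$
\mathcal D(\tau)=C_{d,K}\big((\Lambda^2\tau)^{d/(d+5)}+T^{4d}\big), \tag{6}
$$
*where $C_{d,K}$ depends only on $d$ and $K$, polynomially in $K$.*

*The same bound holds after $j$ steps of gradient descent with step size $\eta\le c/(TB\ell)$, with $\tau=j\eta$.*

**Proof sketch.**

1. The KL divergence is bounded by the score error. The explicit solution of the flow splits this error into a bias $R^2/\tau$ and a gradient noise term.
2. The denoising labels have variance of order $1/t$ near $t=0$. Nevertheless, after integration over time and noise, the covariance of the gradient at the true score is at most half the Hessian (Lemma 2). Each direction therefore contributes $O(1/n)$ to the error.
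3. The integrated gradient is a function of the clean sample alone, and it has $5/2$ derivatives in an $L^2$ sense. The derivative of a ReLU supplies one half, and integrating the heat semigroup in time supplies two more (Lemma 3).
4. Hence $O(N^d)$ directions capture the gradient up to squared error $N^{-5}$. The variance is of order $(N^d+\tau N^{-5})/n$, and optimizing over $N$ gives (6).

The full proof is in Appendix A.1.

**Discussion on error bounds.**

- *Fast rate.* Assume (3) and fix $d,K,T,R,\delta$. Take $\tau=n^{(d+5)/(2d+5)}$, $m\ge\tau$ and $k\ge n^{5/(2d+5)}$. For large $n$,
$$
D_{\rm KL}(p_0\|\hat p_\tau)\lesssim n^{-\frac{d+5}{2d+5}}+\|\bar s-s\|^2+D_{\rm KL}(p_T\|\pi). \tag{7}
$$
- *Dimension dependence.* Take the OU process, $\|X_0\|_\infty\le1$ and $\|w\|_1\le1$. Then $\kappa^2\le CT$, and we may take $B=Cd$. With $k=\infty$ and $m\ge\tau=\sqrt{n/d}$, the bracket in Theorem 1 is at most $CTR^2\sqrt{d/n}\,\log(1/\delta)$ once $n\ge CdT^2\ell^4$. Even $k=1$ gives $n^{-1/2}$ with a constant polynomial in $d$.
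- *Remainders.* When $\bar s$ is the population minimizer, the last two terms of (7) are the approximation and prior errors of [15]. The additional finite-width approximation error in [15] is not needed.

#### 3.2.2 Data-Dependent Generalization Gap

We now control the remainder terms from assumptions on $p_0$ alone. Throughout this subsection we use the OU process, $\pi=\gamma$, $\theta^0=0$, and
$$
e(t)=(\vartheta_t,1),\qquad\vartheta_t=\arccos e^{-t},\qquad\rho_0=\text{the uniform law on }\mathbb S^{d+1}\subset\mathbb R^{d+2}.
$$
Put $\beta_*=(d+5)/2$. For $M\ge2$, let $\mathcal P_\beta(M)$ be the set of probability densities $p_0=(1+h)\gamma$ such that $h$ is supported in the unit ball and
$$
1+h\ge1/M,\qquad\|h\|_{C^2}\le M,\qquad\|h\|_{H^\beta}\le M .
$$
Here $H^\beta$ is the $L^2$ Sobolev space. In the next two theorems, $c$, $C$ and $n_0$ depend only on $d,\beta,M$.

**Theorem 2.** *Let $5/2<\beta<\beta_*$, $p_0\in\mathcal P_\beta(M)$, $n\ge n_0$ and $\delta\in[1/n,1/2]$. Choose*
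$$
T=\log n,\qquad\tau=n^{\frac{d+5}{2\beta+d}},\qquad m\ge T\tau,\qquad k\ge T^2n^{\frac5{2\beta+d}} .
$$
*Then, with probability at least $1-\delta$,*
$$
D_{\rm KL}(p_0\|\hat p_\tau)\le C\,n^{-\frac{2\beta}{2\beta+d}}\log(1/\delta).
$$
*For $\beta=\beta_*$, the same bound holds with an extra factor $(\log n)^C$.*

The choice $m=k=n$ is admissible for large $n$. Thus only the stopping time has to depend on $\beta$.

**Theorem 3.** *Let $5/2<\beta\le\beta_*$, $T\ge1$ and $n\ge n_0$. There is a finite set $\mathcal Q_n\subset\mathcal P_\beta(M)$ such that every estimator $\hat p$ based on $n$ samples, possibly randomized, satisfies*
$$
\max_{p_0\in\mathcal Q_n}\mathbb P\Big(D_{\rm KL}(p_0\|\hat p)\ge c\,n^{-\frac{2\beta}{2\beta+d}}\Big)\ge\frac12 .
$$
*Every $p_0\in\mathcal Q_n$ satisfies (3) with $K\le C$, and $D_{\rm KL}(p_T\|\gamma)\le1/n$. If $\beta=\beta_*$, its score lies in $\mathcal H$, with norm bounded in terms of $d,M,T$ only.*

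**Remark 1.** For $\beta=\beta_*$ we can take $\bar s=s$ on $\mathcal Q_n$, so both remainders in (7) are negligible. Since $2\beta_*/(2\beta_*+d)=(d+5)/(2d+5)$, the first term of (7) is optimal up to a constant in every dimension. In particular, $1/2$ is the largest exponent valid in all dimensions.

**Corollary 1 (Modes shift).** *Let $p_0=q_1\mathcal N(-\mu,1)+q_2\mathcal N(\mu,1)$, with $\mu\ge1$, $q_1,q_2>0$ and $q_1+q_2=1$. Let $n\ge3$ and $\delta\in(0,1/2]$. Take $T=\log(n\mu)$, $m\ge\tau=n^{6/7}$ and $k\ge n^{5/7}$. There is a universal $C$ such that, if $n^{1/7}\ge C\mu^2T\ell^2$, then with probability at least $1-\delta$,*
$$
D_{\rm KL}(p_0\|\hat p_\tau)\le C(\mu\log n)^C\,n^{-6/7}\log(1/\delta).
$$

These three results are proved in Appendix A.2.

## 4 Discussion

- **The setting of [15].** The KL inequality used there concerns the likelihood weighting and the law of the reverse SDE, so we adopt both as definitions. We also specify the Monte Carlo loss, pairing each $z$ with $-z$ to keep the gradient variance finite down to $t=0$. We compare with (1) at $m\asymp n$, where [15] states its rate. For fixed $n$, expression (1) tends to zero if $m\to\infty$ and then $\tau\to\infty$. Theorem 3 excludes any bound with this property on the class of targets considered here.

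- **The regression rate.** A score in $H^{(d+3)/2}$ corresponds to a density with $(d+5)/2$ derivatives. Treating score matching as regression, as in [16], gives the exponent for the former smoothness. Lemmas 2 and 3 recover the exponent for the latter. By Pinsker's inequality, Theorem 2 at $\beta=\beta_*$ gives total variation error $\widetilde O(n^{-(d+5)/(4d+10)})$, against $\widetilde O(n^{-(d+3)/(4d+6)})$ in [16]. The target classes differ: [16] allows more general tails than Theorem 2.

- **Limitations.** The constant in (6) is not claimed to be polynomial in $d$. Our sampler runs in continuous time, whereas [10, 16] also treat discretization. In Theorem 2, the condition $\beta>5/2$ comes from (5), and the upper limit $\beta_*$ comes from the smoothness of the ReLU kernel.

## 5 Conclusion

Early stopping is a statistically optimal regularizer for random feature diffusion models on the classes studied here. The reason is that the time-integrated gradient has covariance dominated by the Hessian and depends on the data more smoothly than the network does. Extending the argument to trained features, and choosing the stopping time from the data, are natural next steps.

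## A Technical Results and Proofs

### A.1 Data-Independent Generalization Gap

We may assume $\|\bar s-s\|<\infty$, and hence $\|s\|<\infty$. Constants denoted by $C$ in this subsection are universal, except in the proof of Lemma 3.

**Lemma 1** ([25, Theorem 1]). $D_{\rm KL}(p_0\|\hat p_\tau)\le\|s_{\theta(\tau)}-s\|^2+D_{\rm KL}(p_T\|\pi)$.

No smoothness of $p_0$ is needed here. On $[\varepsilon,T]$ the time reversal theorem [12] applies, and the learned drift is Lipschitz. The localized Girsanov argument of [5] therefore bounds $D_{\rm KL}(p_\varepsilon\|\mathrm{Law}(\bar X_{T-\varepsilon}))$ by the right side. Weak lower semicontinuity of the KL divergence allows $\varepsilon\to0$.

**Lemma 2 (Information inequality).** *For a vector field $u$ of at most linear growth, uniformly in $t$, define*
$$
Ju(x)=\int_0^T\mathbb E\big[u(X_t,t)\cdot\big(s(X_t,t)+Z/\sigma_t\big)\,\big|\,X_0=x\big]\,dt .
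$$
*Then $\mathbb E[Ju(X_0)^2]\le\frac12\|u\|^2$.*

*Proof.* Since $\|s\|<\infty$ and $\int_0^T\sigma_t^{-1}dt<\infty$, we have $Ju\in L^1(p_0)$. Let $g$ be bounded, and put $g_t(y)=\mathbb E[g(X_0)\mid X_t=y]$. Differentiating the Gaussian transition kernel gives
$$
\mathbb E[g(X_0)\,u(X_t,t)\cdot Z/\sigma_t]=-\int u\cdot\nabla(g_tp_t).
$$
Also $\mathbb E[g(X_0)\,(u\cdot s)(X_t,t)]=\int g_t\,u\cdot\nabla p_t$. Adding and integrating in time,
$$
\mathbb E[g(X_0)Ju(X_0)]=-\int_0^T\!\!\int u\cdot\nabla g_t\;p_t\,dy\,dt. \tag{8}
$$

Both $p_t$ and $g_tp_t$ solve $\partial_tq=L_t^*q$, where $L_t^*q=\Delta q-\operatorname{div}(f(t)yq)$. The chain rule gives
$$
(\partial_t-L_t^*)(g_t^2p_t)=-2|\nabla g_t|^2p_t .
$$
Integrate over $[\varepsilon,T]\times\mathbb R^d$ against $\chi_\varrho=\chi(\cdot/\varrho)$, where $\chi$ is a smooth compactly supported cutoff equal to one on the unit ball. The functions $\Delta\chi_\varrho+f(t)y\cdot\nabla\chi_\varrho$ are uniformly bounded and tend to zero pointwise as $\varrho\to\infty$. Since $g_t$ is bounded, dominated convergence and Fatou's lemma give
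$$
2\int_\varepsilon^T\!\!\int|\nabla g_t|^2p_t\le\int g_\varepsilon^2p_\varepsilon\le\mathbb E g(X_0)^2 .
$$
Let $\varepsilon\to0$ and apply Cauchy–Schwarz in (8). This yields $\mathbb E[g\,Ju]\le2^{-1/2}\|u\|\,\|g\|_{L^2(p_0)}$. Take $g=Ju\cdot\mathbf 1\{|Ju|\le A\}$ and let $A\to\infty$. ∎

**Lemma 3 (Smoothing estimate).** *Assume (3) and (4). For $\omega$ in the support of $\rho_0$ and $1\le l\le d$, let*
$$
\psi_{\omega,l}(x)=\int_0^T\mathbb E\big[\varphi_\omega(X_t,t)\big(\bar s_l(X_t,t)+Z_l/\sigma_t\big)\,\big|\,X_0=x\big]\,dt .
$$
*For every real $N\ge1$ there is a space $V_N\subset L^2(p_0)$ of dimension at most $C_dN^d$ such that, for all $\omega$ and $l$,*
$$
\operatorname{dist}_{L^2(p_0)}(\psi_{\omega,l},V_N)\le C_{d,K}\,\Lambda\,(N^{-5/2}+T^2N^{-3}).
$$
*The constant is polynomial in $K$.*

*Proof.* In this proof $C$ depends on $d$. Write $\psi=\psi_{\omega,l}$ and $P_vF(x)=\mathbb EF(x+vZ)$. Gaussian integration by parts gives
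$$
\psi=\int_0^TP_{v_t}F_t\,dt,\qquad F_t(x)=(\varphi_\omega\bar s_l+\partial_l\varphi_\omega)(r_tx,t).
$$
For $j\in\mathbb Z^d$, let $Q_j=j+[0,1)^d$ and $a_j=1+|j|$. Write $\|\cdot\|_j$ for the Lebesgue $L^2(Q_j)$ norm.

*Step 1: translations.* The term $\partial_l\varphi_\omega$ is $w_l$ times the indicator of a half-space, and is zero if $w=0$. Translation by $y$ changes it only on a slab of width at most $|y|$. This slab meets $Q_j$ in measure at most $C|y|$. By (4) and $r_t\le1$, the other term of $F_t$ changes by at most $C\Lambda(a_j+|y|)|y|$ on $Q_j$. Hence
$$
\|F_t(\cdot+y)-F_t\|_j\le C\Lambda a_j(|y|^{1/2}+|y|^2). \tag{9}
$$

*Step 2: heat smoothing.* Each third derivative of $P_vF_t$ has the form
$$
v^{-3}\,\mathbb E\big[(F_t(x+vZ)-F_t(x))H(Z)\big],
$$
where $H$ is a Hermite polynomial of degree three, which has mean zero. Minkowski's inequality and (9) give
$$
\|P_vF_t-F_t\|_j\le C\Lambda a_jv^{1/2}\quad(v\le1),\qquad\|\nabla^3P_vF_t\|_j\le C\Lambda a_j(v^{-5/2}+v^{-1})\quad(v>0).
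$$
For $\varepsilon\in(0,1]$, set $\psi^\varepsilon=\int_0^TP_{\max(v_t,\varepsilon)}F_t\,dt$. Since $v_t\ge\sqrt t$, the integrands of $\psi$ and $\psi^\varepsilon$ differ only for $t\le\varepsilon^2$. Integrating the two estimates gives
$$
\|\psi-\psi^\varepsilon\|_j\le C\Lambda a_j\varepsilon^{5/2},\qquad\|\nabla^3\psi^\varepsilon\|_j\le C\Lambda a_j(\varepsilon^{-1/2}+\sqrt T). \tag{10}
$$

*Step 3: the space $V_N$.* Let $N_j=\lfloor N/a_j^2\rfloor$. If $N_j\ge1$, divide $Q_j$ into $N_j^d$ equal cubes and allow any polynomial of degree at most two on each. If $N_j=0$, allow only zero on $Q_j$. The resulting space has dimension at most $CN^d\sum_ja_j^{-2d}\le CN^d$.

On a cube of side $\varepsilon$, the Bramble–Hilbert lemma [3] approximates a function $F$ by a quadratic with $L^2$ error at most $C\varepsilon^3\|\nabla^3F\|_{L^2}$. If $N_j\ge1$, apply this to $\psi^\varepsilon$ with $\varepsilon=1/N_j\le2a_j^2/N$. By (10), the error in approximating $\psi$ on $Q_j$ is at most
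$$
C\Lambda a_j^7(N^{-5/2}+\sqrt TN^{-3}).
$$
If $N_j=0$, then $a_j^2>N$. The growth bounds and $\sigma_t^2\le2T$ give
$$
\|\psi\|_j\le C\Lambda T^2a_j^2\le C\Lambda T^2a_j^8N^{-3}.
$$
Square these errors, multiply by $\sup_{Q_j}p_0$, and sum over $j$. By (3), the sum $\sum_ja_j^{16}\sup_{Q_j}p_0$ is bounded by a polynomial in $K$. ∎

**Lemma 4 (Monte Carlo estimate).** *With probability at least $1-\delta/4$ over the features, there is a $\theta^*$, independent of the training data, with*
$$
|\theta^*|\le6R,\qquad\|s_{\theta^*}-\bar s\|^2\le C\kappa^2R^2\log(1/\delta)/m .
$$

*Proof.* Write $\bar s=\mathbb E[a(\omega)\varphi_\omega]$ with $\mathbb E|a|^2\le R^2$, and let $G=\lceil8\log(4/\delta)\rceil$. If $m<G$, take $\theta^*=0$ and use $\|\bar s\|\le\kappa R$.

Otherwise form $G$ disjoint groups of $m_0=\lfloor m/G\rfloor$ features. Call a group $I$ good if
$$
\frac1{m_0}\sum_{j\in I}|a(\omega_j)|^2\le4R^2,\qquad\Big\|\frac1{m_0}\sum_{j\in I}a(\omega_j)\varphi_{\omega_j}-\bar s\Big\|^2\le\frac{4\kappa^2R^2}{m_0}.
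$$
By Markov's inequality, each group is good with probability at least $1/2$. By Hoeffding's inequality, the number $G'$ of good groups is at least $G/4$ with probability at least $1-e^{-G/8}$.

Let row $j$ of $\theta^*$ be $\sqrt m\,a(\omega_j)/(G'm_0)$ for $j$ in a good group, and zero otherwise. Then $|\theta^*|^2\le4mR^2/(G'm_0)\le32R^2$. The error bound follows by convexity. ∎

From now on we condition on features for which Lemma 4 holds. Define
$$
S_i=\langle\varphi\varphi^\top\rangle_i,\qquad\hat S=\frac1n\sum_iS_i,\qquad S=\mathbb ES_1,\qquad S_\tau=S+\tau^{-1}I,\qquad\hat S_\tau=\hat S+\tau^{-1}I .
$$
Then $\|s_\theta\|=|S^{1/2}\theta|$ and $\operatorname{tr}S\le\kappa^2$. For a vector field $u$, put
$$
\xi_i[u]=\big\langle\varphi\,(u+z/\sigma_t)^\top\big\rangle_i,\qquad\Xi[u]=\mathbb E\big[\xi_1[u]\,\big|\,x_1\big].
$$
The loss has gradient $\frac1n\sum_i\xi_i[s_\theta]$, and its Hessian is left multiplication by $\hat S$. Finally, let
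$$
Y_i=1+|x_i|^2+\sigma_*^2\int|z|^2d\nu_i,\qquad\mathbf 1_i=\mathbf 1\{Y_i\le2B\ell\}.
$$

**Lemma 5 (Forward perturbation estimates).**

1. *We have $\mathbb EY_1\le B$, $\mathbb EY_1^2\le2B^2$ and $\mathbb E[Y_1(1-\mathbf 1_1)]\le B/n$. With probability at least $1-\delta/4$, all $\mathbf 1_i$ equal one.*
2. *We have $\operatorname{tr}S_i\le CTY_i$. If $|u(y,t)|\le A(2+|y|)$ with $A\ge1$, then $|\xi_i[u]|\le CATY_i$.*

*Proof.* Jensen's inequality and (2) give $\mathbb Ee^{Y_1/B}\le2$. This implies the moment bounds and $\mathbb P(Y_1>2B\ell)\le2e^{-2\ell}\le\delta/(4n)$. The truncated mean is bounded using $Y_1(1-\mathbf 1_1)\le2Be^{Y_1/B-\ell}$.

The inequality $|\varphi(y,t)|\le2+|y|$ bounds $\operatorname{tr}S_i$ and $\langle\varphi u^\top\rangle_i$. Since $\nu_i$ is symmetric in $z$ and $\varphi$ is $1$-Lipschitz in $y$,
$$
\big|\langle\varphi z^\top/\sigma_t\rangle_i\big|=T\left|\int\frac{\varphi(r_tx_i+\sigma_tz,t)-\varphi(r_tx_i-\sigma_tz,t)}{2\sigma_t}\,z^\top d\nu_i\right|\le TY_i . \qquad∎
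$$

**Lemma 6 (Gradient variance).** *Let $\mathcal E^2=\|s_{\theta^*}-\bar s\|^2+\|\bar s-s\|^2$ and $\Gamma_i=\mathbf 1_iS_\tau^{-1/2}\xi_i[s_{\theta^*}]$. For either choice of $\mathcal D(\tau)$ in Theorem 1,*
$$
\mathbb E|\Gamma_1|^2\le C\big(\mathcal D(\tau)+\tau TB\ell\,\mathcal E^2+\Lambda^2T^2B^2\tau/k\big).
$$

*Proof.* Decompose
$$
\xi_1[s_{\theta^*}]=(\xi_1[s_{\theta^*}]-\xi_1[\bar s])+(\xi_1[\bar s]-\Xi[\bar s])+(\Xi[\bar s]-\Xi[s])+\Xi[s].
$$
On $\{\mathbf 1_1=1\}$, both $\langle|\varphi|^2\rangle_1$ and its conditional mean given $x_1$ are at most $CTB\ell$. For the latter we use $d\sigma_*^2\le B$. Cauchy–Schwarz therefore gives
$$
\mathbb E\,\mathbf 1_1|\xi_1[s_{\theta^*}]-\xi_1[\bar s]|^2+\mathbb E\,\mathbf 1_1|\Xi[\bar s]-\Xi[s]|^2\le CTB\ell\,\mathcal E^2. \tag{11}
$$
Given $x_1$, the second term of the decomposition is an average of $k$ independent centered matrices, and it vanishes if $k=\infty$. Lemma 5, applied to a single pair $(t,\pm z)$, bounds its second moment by $C\Lambda^2T^2B^2/k$.

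Since $S_\tau^{-1}\preceq\tau I$, it remains to bound the second moment of $\zeta=\mathbf 1_1S_\tau^{-1/2}\Xi[s]$. For every $\theta$ we have $\operatorname{tr}(\theta^\top\Xi[s])=Js_\theta(x_1)$. Lemma 2 thus gives
$$
\mathbb E\big(\operatorname{tr}\theta^\top\zeta\big)^2\le\tfrac12\operatorname{tr}(\theta^\top SS_\tau^{-1}\theta)\le\tfrac12|\theta|^2. \tag{12}
$$
Summing the first inequality over an orthonormal basis yields $\mathbb E|\zeta|^2\le\frac d2\operatorname{tr}(SS_\tau^{-1})\le d\kappa^2\tau$. This proves the first case.

Now assume (3), and take $N=\max\{(\Lambda^2\tau)^{1/(d+5)},T^4\}$. Let $\Pi$ be the orthogonal projection in $L^2(\mathbb P)$ onto $\{\mathbf 1_1g(x_1):g\in V_N\}$. It acts entrywise on random matrices and commutes with multiplication by deterministic matrices. Let $(g_j)$ be an orthonormal basis of its range. By (12) and Cauchy–Schwarz, $|\mathbb E[g_j\zeta]|^2\le1/2$. Hence
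$$
\mathbb E|\Pi\zeta|^2=\sum_j|\mathbb E[g_j\zeta]|^2\le C_dN^d .
$$
The $md$ entries of $\Xi[\bar s]$ are $m^{-1/2}\psi_{\omega_j,l}(x_1)$. Lemma 3 and $N\ge T^4$ give
$$
\mathbb E\big|(I-\Pi)(\mathbf 1_1\Xi[\bar s])\big|^2\le C_{d,K}\Lambda^2N^{-5}.
$$
Combining this with (11),
$$
\mathbb E|(I-\Pi)\zeta|^2\le C_{d,K}\tau\Lambda^2N^{-5}+C\tau TB\ell\,\mathcal E^2 .
$$
Since $\tau\Lambda^2N^{-5}\le N^d$, the second case follows. ∎

**Lemma 7 (Empirical Hessian).** *Under (5), with probability at least $1-\delta/4$, we have $S_\tau\preceq2\hat S_\tau$.*

*Proof.* We use the intrinsic matrix Bernstein inequality ([24]; [21, Theorem 7.7.1]). Let $H_i$ be independent centered symmetric matrices with $\|H_i\|_{\rm op}\le b$ and $\sum_i\mathbb EH_i^2\preceq V$. Put $v=\|V\|_{\rm op}$. Then, for $x\ge\sqrt v+b/3$,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iH_i\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
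$$

Let $A_i=\mathbf 1_iS_\tau^{-1/2}S_iS_\tau^{-1/2}$ and $A=\mathbb EA_1\preceq I$. Lemma 5 gives $\operatorname{tr}A_i\le L:=C\tau TB\ell$, and $L\ge1$. Apply the inequality with
$$
H_i=(A-A_i)/n,\qquad b=L/n,\qquad V=(L/n)(A+E),\qquad x=1/4,
$$
where $E$ is any orthogonal projection of rank one. Then $L/n\le v\le2L/n$ and $\operatorname{tr}V/v\le L+1$. If $c$ in (5) is small enough, the condition on $x$ holds and the failure probability is at most $8ne^{-2\ell}\le\delta/4$.

By Lemma 5, the truncation changes the mean of $S_\tau^{-1/2}S_1S_\tau^{-1/2}$ by at most $C\tau TB/n\le1/4$ in operator norm. Outside the failure event,
$$
S_\tau^{-1/2}\hat S_\tau S_\tau^{-1/2}\succeq A+\tau^{-1}S_\tau^{-1}-\tfrac14I\succeq\tfrac12I. \qquad∎
$$

**Proof of Theorem 1.** Put $\hat\xi=\frac1n\sum_i\xi_i[s_{\theta^*}]$. Solving the linear flow gives
$$
\theta(\tau)-\theta^*=e^{-\tau\hat S}(\theta^0-\theta^*)-g_\tau(\hat S)\hat\xi,\qquad g_\tau(x)=\int_0^\tau e^{-\tau'x}d\tau' .
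$$
For $x\ge0$ we have $(x+1/\tau)e^{-2\tau x}\le1/\tau$ and $(x+1/\tau)g_\tau(x)\le2$. On the event of Lemma 7, it follows that
$$
\|s_{\theta(\tau)}-s_{\theta^*}\|\le\sqrt2\,\big|\hat S_\tau^{1/2}(\theta(\tau)-\theta^*)\big|\le7R\sqrt{2/\tau}+4\,|S_\tau^{-1/2}\hat\xi|. \tag{13}
$$
When all $\mathbf 1_i$ equal one, $S_\tau^{-1/2}\hat\xi=\frac1n\sum_i\Gamma_i$. We bound the mean and the fluctuation of this average.

The identity $s(X_t,t)=-\mathbb E[Z\mid X_t]/\sigma_t$ gives, for every $\theta$,
$$
\operatorname{tr}\big(\theta^\top\mathbb E\xi_1[s_{\theta^*}]\big)=\int_0^T\mathbb E\big[\big(s_\theta\cdot(s_{\theta^*}-s)\big)(X_t,t)\big]dt\le|S^{1/2}\theta|\,\|s_{\theta^*}-s\|.
$$
Hence $|S_\tau^{-1/2}\mathbb E\xi_1[s_{\theta^*}]|\le\|s_{\theta^*}-s\|$. By Lemma 5, the truncation adds at most $C\sqrt\tau RTB/n$. Using (5),
$$
|\mathbb E\Gamma_1|^2\le C(\mathcal E^2+R^2/\tau). \tag{14}
$$

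Lemma 5 also gives $|\Gamma_i|\le b:=C\sqrt\tau RTB\ell$. For i.i.d. Hilbert space valued variables bounded by $b$, Bernstein's inequality [20] states that, with probability at least $1-\delta/4$,
$$
\Big|\frac1n\sum_i\Gamma_i-\mathbb E\Gamma_1\Big|^2\le C\Big(\frac{\mathbb E|\Gamma_1|^2\log(1/\delta)}n+\frac{b^2\log^2(1/\delta)}{n^2}\Big). \tag{15}
$$
By (5), the last term is at most $CR^2/\tau$. Insert Lemma 6 into the first term. The resulting coefficient of $\mathcal E^2$ is at most $C\tau TB\ell^2/n\le C$.

The events of Lemmas 4, 5 and 7 and of (15) hold together with probability at least $1-\delta$. On their intersection, (13)–(15) give
$$
\|s_{\theta(\tau)}-s\|^2\le C\Big[\mathcal E^2+\frac{R^2}\tau+\log\frac1\delta\Big(\frac{\mathcal D(\tau)}n+\frac{\Lambda^2T^2B^2\tau}{nk}\Big)\Big].
$$
Lemmas 4 and 1 complete the proof for gradient flow.

For gradient descent, $\eta\hat S\preceq I$ when all $\mathbf 1_i$ equal one. The functions $e^{-\tau x}$ and $g_\tau(x)$ are replaced by $(1-\eta x)^j$ and $\eta\sum_{i=0}^{j-1}(1-\eta x)^i$. On $[0,1/\eta]$ these are nonnegative and at most $e^{-\tau x}$ and $\min\{\tau,1/x\}$, respectively. Thus (13) still holds, and the rest is unchanged. ∎

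### A.2 Data-Dependent Generalization Gap

We use the setting of Section 3.2.2. Put $\alpha=(d+4)/2$ and $\bar\alpha=\lceil\alpha\rceil$. A function $G(x,\vartheta)$ on $\mathbb R^{d+1}$ is identified with the field $G(x,\vartheta_t)$. Fix a smooth cutoff $0\le\chi\le1$ on $\mathbb R^d$, equal to one on the unit ball and supported in the ball of radius two.

**Lemma 8 (Functions in $\mathcal H$).** *The field $-x$ has norm at most $C$ in $\mathcal H$. If $G:\mathbb R^{d+1}\to\mathbb R^d$ is supported in the centered ball of radius $\varrho\ge1$, then*
$$
\|G\|_{\mathcal H}\le C_\varrho\|G\|_{H^\alpha},\qquad\|G\|_{\mathcal H}\le C\varrho^C\|G\|_{C^{\bar\alpha}} .
$$
*Here $C$ depends only on $d$, and $C_\varrho$ only on $d$ and $\varrho$.*

*Proof.* By symmetry of $\rho_0$, the coefficient $a(\omega)=-2(d+2)w$ represents $-x$.

By [1, Appendix D], the integral operator with kernel $(\omega\cdot y)_+$ on $\mathbb S^{d+1}$ multiplies spherical harmonics of even degree $j$ by a nonzero number of modulus comparable to $(1+j)^{-\alpha}$. Thus every even $g\in H^\alpha(\mathbb S^{d+1})$ equals $\mathbb E_\omega[a(\omega)(\omega\cdot y)_+]$ for some $a$ with $\|a\|_{L^2}\le C\|g\|_{H^\alpha}$.

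Apply this to each coordinate of $g(y',y'')=|y''|G(y'/y'')$, where $y'\in\mathbb R^{d+1}$ and $y''\in\mathbb R$. This function is even, and on the sphere it vanishes for $|y''|<(1+\varrho^2)^{-1/2}$. Invariance of Sobolev spaces under smooth changes of coordinates gives $\|g\|_{H^\alpha}\le C_\varrho\|G\|_{H^\alpha}$. The chain rule gives $\|g\|_{H^\alpha}\le C\|g\|_{C^{\bar\alpha}}\le C\varrho^C\|G\|_{C^{\bar\alpha}}$. The representation extends off the sphere by positive homogeneity. Setting $y''=1$ proves both bounds. ∎

**Lemma 9 (The score path).** *Let $h\in H^{\beta_*}$ be supported in the ball of radius two, with $\|h\|_{C^2}\le M$ and $1+h\ge1/M$. Define*
$$
U_h(x,\vartheta)=\mathbb E\,h(x\cos\vartheta+Z\sin\vartheta),\qquad G_h=\nabla_x\log(1+U_h).
$$
*Then $|G_h|+|\nabla_xG_h|\le C$, and:*

1. *for $\varrho\ge5$, $\ \|{-x}+\chi(x/\varrho)G_h\|_{\mathcal H}\le C(\|h\|_{H^{\beta_*}}+\varrho^C)$;*
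2. *$\|{-x}+G_h\|_{\mathcal H}\le C\|h\|_{H^{\beta_*}}+C_T$.*

*The constants depend on $d$ and $M$, and only $C_T$ depends on $T$.*

If $p_0=(1+h)\gamma$, reversibility of the OU process gives $p_t=(1+U_h(\cdot,\vartheta_t))\gamma$. Its score is therefore $s=-x+G_h$.

*Proof.* The pointwise bounds follow from $1+U_h\ge1/M$ and the $C^2$ bound on $h$. Write
$$
U_h(x,\vartheta)=W(x\cos\vartheta,\sin\vartheta),\qquad W(y,\varsigma)=\mathbb Eh(y+\varsigma Z),\quad\varsigma\in\mathbb R .
$$
Let $E_0=\{|x|\le4,\ |\vartheta|\le\pi/6\}$. Choose a smooth cutoff $\chi_0$ equal to one near $E_0$ and supported in $E_1=\{|x|<5,\ |\vartheta|<\pi/4\}$.

*Step 1: near $E_0$.* Split $h$ into frequencies $|\xi|\le1$ and $|\xi|>1$. Every derivative of the low-frequency part of $W$ is bounded by a constant times $\|h\|_{L^2}$. The high-frequency part has Fourier transform in $(y,\varsigma)$ proportional to $\hat h(\xi)|\xi|^{-1}e^{-\lambda^2/(2|\xi|^2)}$. For $|\xi|>1$,
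$$
\int_{\mathbb R}(1+|\xi|^2+\lambda^2)^{\alpha+1}|\xi|^{-2}e^{-\lambda^2/|\xi|^2}d\lambda\le C|\xi|^{2\alpha+1}=C|\xi|^{2\beta_*}.
$$
So the $H^{\alpha+1}$ norm of $W$ on any fixed ball is at most $C\|h\|_{H^{\beta_*}}$. The map $(x,\vartheta)\mapsto(x\cos\vartheta,\sin\vartheta)$ is a diffeomorphism near $\overline{E_1}$. The same bound therefore holds for $U_h$ there.

We use the composition estimate [2, Theorem 2.87]. For smooth $\Psi$ with $\Psi(0)=0$, and for $b>0$, it states that
$$
\|\Psi(u)\|_{H^b}\le C(\Psi,b,\|u\|_\infty)\,\|u\|_{H^b}.
$$
Take $\Psi=\log(1+\cdot)$ on $[1/M-1,\infty)$, extended smoothly. Take $u=\chi_1U_h$, where $0\le\chi_1\le1$ is a cutoff supported in $E_1$ and equal to one near the support of $\chi_0$. This gives $\|\chi_0G_h\|_{H^\alpha}\le C\|h\|_{H^{\beta_*}}$. By Lemma 8,
$$
\|\chi_0G_h\|_{\mathcal H}\le C\|h\|_{H^{\beta_*}}. \tag{16}
$$

*Step 2: away from $E_0$.* Let $\vartheta\in[-1,2]$ and $(x,\vartheta)\notin E_0$. Then $(y,\varsigma)=(x\cos\vartheta,\sin\vartheta)$ satisfies $|\varsigma|\le1$, and either $|\varsigma|\ge1/2$ or $|y|\ge3$. In the latter case, $y$ is at distance at least $|y|/3\ge1$ from the support of $h$. In both cases, differentiating the Gaussian kernel bounds all derivatives of $W$ up to order $\bar\alpha+1$ by $Ce^{-c|y|^2}$. By the chain rule, all derivatives of $(1-\chi_0)G_h$ up to order $\bar\alpha$ are bounded by
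$$
C(1+|x|)^{\bar\alpha}e^{-c|x|^2\cos^2\vartheta}. \tag{17}
$$

For part 1, multiply $(1-\chi_0)G_h$ by $\chi(x/\varrho)$ and by a cutoff in $\vartheta$ that equals one on $[0,\pi/2]$ and is supported in $(-1,2)$. Lemma 8 and (17) bound the $\mathcal H$ norm of the product by $C\varrho^C$. Add (16) and the norm of $-x$.

For part 2, use instead a cutoff in $\vartheta$ that equals one on $[0,\vartheta_T]$ and is compactly supported in $(-1,\pi/2)$. On its support $\cos\vartheta\ge c_T>0$. Decompose $(1-\chi_0)G_h$ by a smooth dyadic partition of unity in $x$. By Lemma 8 and (17), the piece at radius $2^j$ has $\mathcal H$ norm at most $C_T2^{Cj}e^{-c_T'4^j}$. These bounds are summable over $j\ge0$. ∎

**Proof of Theorem 2.** Put $N=n^{1/(2\beta+d)}$, so that $\tau=N^{d+5}$. Fix a smooth kernel supported in the unit ball, with unit mass and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $h_N$ be the mollification of $h$ by this kernel at scale $1/N$. Plancherel's theorem and Young's inequality give
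$$
\|h-h_N\|_{L^2}\le CN^{-\beta},\qquad\|h_N\|_{H^{\beta_*}}\le CN^{\beta_*-\beta},\qquad\|h_N\|_{C^2}\le C .
$$
Also $\|h-h_N\|_\infty\le C/N$, so $1+h_N\ge1/(2M)$ for large $n$. Take
$$
\bar s=-x+\chi(x/\varrho)G_{h_N},\qquad\varrho=C_1\sqrt{\log n},
$$
with $C_1$ large. By Lemma 9, we may use $\Lambda\le C$ and $R=C(N^{\beta_*-\beta}+(\log n)^C)$.

To bound the approximation error, write
$$
G_h-G_{h_N}=\frac{\nabla_xU_{h-h_N}}{1+U_h}-\frac{U_{h-h_N}\nabla_xU_{h_N}}{(1+U_h)(1+U_{h_N})}.
$$
At time $t$ we have $|\nabla_xU_{h_N}|\le Ce^{-t}$ and $p_t\le(1+M)\gamma$. The maps $g\mapsto U_g(\cdot,\vartheta_t)$ form the OU semigroup. They are contractions of $L^2(\gamma)$ and satisfy the energy inequality
$$
\int_0^\infty\|\nabla_xU_g(\cdot,\vartheta_t)\|_{L^2(\gamma)}^2dt\le\tfrac12\|g\|_{L^2(\gamma)}^2 .
$$
Hence $\|G_h-G_{h_N}\|^2\le CN^{-2\beta}$, uniformly in $T$. The spatial cutoff contributes at most $CT\,\mathbb P(|Z|>\varrho)\le1/n$. Thus $\|\bar s-s\|^2\le CN^{-2\beta}$.

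We may take $B,K\le C$, and we have $\kappa^2\le CT$. Since $\beta>5/2$, the stopping time is a power of $n$ with exponent below one. So (5) holds for $n\ge n_0$ and $\delta\ge1/n$. The other terms in Theorem 1 satisfy
$$
\frac{\mathcal D(\tau)}n+\frac{\Lambda^2T^2B^2\tau}{nk}\le\frac{CN^d}n=CN^{-2\beta},
$$
$$
\frac{R^2}\tau+\frac{\kappa^2R^2}m\le C\big(N^{-2\beta}+(\log n)^CN^{-2\beta_*}\big).
$$
The logarithmic term is of lower order when $\beta<\beta_*$. Finally, the Gaussian logarithmic Sobolev inequality gives $D_{\rm KL}(p_T\|\gamma)\le e^{-2T}D_{\rm KL}(p_0\|\gamma)\le C/n^2$. ∎

**Proof of Theorem 3.** We use the classical construction by local perturbations [27, Chapter 2], with extra vanishing moments to control the prior error. Let $N=\lceil n^{1/(2\beta+d)}\rceil$. Let $b=\partial_1^db_0$, where $b_0\ne0$ is smooth and supported in the unit ball. Choose $L\asymp N^d$ disjoint balls of radius $1/N$ inside the unit ball, with centers $y_j$. For $\epsilon\in\{0,1\}^L$, set
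$$
p^\epsilon(x)=\gamma(x)+aN^{-\beta}\sum_{j=1}^L\epsilon_j\,b(N(x-y_j)),
$$
where $a>0$ is a small constant.

Each $p^\epsilon$ has unit mass. The function $h=p^\epsilon/\gamma-1$ has $C^l$ and $H^l$ norms at most $C_laN^{l-\beta}$ for every integer $l\ge0$. Interpolation gives $\|h\|_{H^\beta}\le Ca$. Thus $p^\epsilon\in\mathcal P_\beta(M)$ for small $a$, and (3) holds uniformly. If $\beta=\beta_*$, part 2 of Lemma 9 bounds the $\mathcal H$ norm of the score.

Let $p_{1|0}(x|y)$ be the OU transition density at time one. Its variance is less than one, so $\partial_{y_1}^dp_{1|0}(x|y)/\gamma(x)$ is bounded uniformly over $x\in\mathbb R^d$ and $|y|\le1$. Integrating by parts $d$ times gives $|p_1^\epsilon/\gamma-1|\le CaN^{-\beta-d}$. By data processing and $D_{\rm KL}\le\chi^2$, for $T\ge1$,
$$
D_{\rm KL}(p_T^\epsilon\|\gamma)\le Ca^2N^{-2\beta-2d}\le1/n .
$$

The Varshamov–Gilbert lemma provides the zero word and $A\ge2^{L/8}$ further words, all at mutual Hamming distance at least $L/8$. Let $\mathcal Q_n$ consist of the corresponding densities. These are bounded above and below on the unit ball and agree outside it. Their pairwise squared Hellinger distances are therefore at least $ca^2N^{-2\beta}$. For small $a$, we also have
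$$
nD_{\rm KL}(p^\epsilon\|\gamma)\le Ca^2nN^{-2\beta}\le\tfrac1{16}\log A .
$$
Under these two conditions, [27, Theorem 2.5] states that every estimator has Hellinger error at least half the minimum separation, under some member of $\mathcal Q_n$, with probability at least
$$
\frac{\sqrt A}{1+\sqrt A}\Big(\frac78-\frac1{\sqrt{8\log A}}\Big).
$$
This exceeds $1/2$ for large $n$. Independent randomization does not change the divergences between the sample laws, so the bound covers randomized estimators. The KL divergence dominates the squared Hellinger distance, which proves the claim. ∎

**Proof of Corollary 1.** The score is $-x+G(x,\vartheta_t)$, where
$$
G(x,\vartheta)=\mu\cos\vartheta\,\tanh\big(\mu x\cos\vartheta+\tfrac12\log(q_2/q_1)\big).
$$
Take $\varrho=\mu+C_1\sqrt T$ and $\bar s=-x+\chi(x/\varrho)G$. For a large universal $C_1$,
$$
\|\bar s-s\|^2\le T\mu^2\,\mathbb P(|Z|>\varrho-\mu)\le1/n .
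$$
Each derivative of $\tanh$ is bounded. After a cutoff in $\vartheta$, Lemma 8 therefore allows $R=\Lambda\le C(\mu\varrho)^C$.

We may take $K=8\mu^2$ and $B=C\mu^2$, and we have $\kappa^2\le CT\mu^2$. Convexity gives $D_{\rm KL}(p_T\|\gamma)\le\mu^2e^{-2T}/2\le n^{-2}$. The assumption on $n$ implies (5). Finally, each of $1/\tau$, $\tau^{1/6}/n$, $1/m$ and $\tau/(nk)$ is at most $n^{-6/7}$. Theorem 1 with (6) and $d=1$ gives the result. ∎
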